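\documentclass[aip,chaos,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Counting the cycles of eco-evolutionary repeated games: Effect of balanced feedback and of the strategy boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mandal \emph{et al.} coupled the adaptive dynamics of reactive strategies to a renewable resource and, using linear analysis and simulation, reported limit cycles born in a Hopf bifurcation. We count the periodic orbits of this model at all amplitudes. We assume that mutual cooperation pays more than mutual defection, and we exclude games that are additive in both resource states. Inside the strategy square the motion is confined to cylinders. For balanced enhancement and degradation of the resource, we prove that each cylinder carries at most one interior periodic orbit, which is hyperbolic within the cylinder. We give necessary and sufficient payoff conditions for such an orbit to exist on some cylinder, and we determine its stability. For every unbalanced ratio of the two effects, some payoffs give two interior limit cycles on one cylinder. If the balanced dynamics is continued along the boundary by projection, the sharp bound is two cycles per cylinder. The example simulated by Mandal \emph{et al.} has no Hopf cycle; under projection, it has an attracting cycle created by the boundary.
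\end{abstract}

\maketitle

\textbf{A population that shares a resource may never settle: cooperation restores the resource, abundance invites defection, and the pattern repeats. Linearization locates the onset of such oscillations, but does not say how many there are or whether they attract. We answer these questions for reactive players in a non-additive repeated game, when cooperation and defection act on the resource with equal strength. In the donation game, a stable limit cycle away from the extreme strategies then requires that punishment exceed reward in scarcity and that reward exceed punishment in abundance.}

\section{Introduction}

The tragedy of the commons~\cite{Hardin} becomes a dynamical problem once the state of a resource alters the game played by its users. Weitz \emph{et al.}~\cite{Weitz} modelled this feedback with replicator dynamics and found neutral and heteroclinic oscillations. Limit cycles appear after adding intrinsic resource dynamics~\cite{Tilman}, mutation~\cite{Gong} or nonlinear imitation~\cite{Liu}. All these studies concern one-shot games.

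Mandal \emph{et al.}~\cite{Mandal} brought the feedback into repeated games with reactive strategies. They classified the linear stability of the fixed points and found where a purely imaginary pair of eigenvalues occurs. They also simulated an attracting oscillation, which they attributed to a Hopf bifurcation. To our knowledge, the direction of this bifurcation, the number of cycles and their basins have not been determined.

We replace this local analysis by a global one. Throughout, mutual cooperation pays more than mutual defection, and our theorems concern non-additive games. For balanced feedback, the main case of Ref.~\onlinecite{Mandal}, Theorem~\ref{t:free} shows that each invariant cylinder has at most one interior cycle and gives exact conditions for some cylinder to have one. Theorems~\ref{t:leaf} and~\ref{t:cube} add the boundary, through a projection rule, and prove global attraction under explicit payoff inequalities. Theorem~\ref{t:theta} shows that uniqueness can fail whenever the feedback is unbalanced.

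Several of our tools are classical. Nowak and Sigmund~\cite{NS} showed that reactive strategies evolve along circles centred at tit-for-tat. The comparison of the two halves of an orbit goes back to Filippov~\cite{Filippov}, and piecewise estimates of the divergence integral are standard for Li\'enard systems~\cite{Zhang,Coppel,Zeng}. The use of L\"uroth's theorem for the centre problem follows Christopher~\cite{Christopher}. The recent uniqueness criteria of Cao \emph{et al.}~\cite{Cao} concern systems that are linear in one variable, which ours is not. We therefore estimate the divergence directly. The key step is an inequality for the chords of one curve (Lemma~\ref{l:chord}), in which no payoff appears.

Section~\ref{s:model} reduces the model to a family of planar systems. Section~\ref{s:results} states the results and Sec.~\ref{s:dg} applies them to reward and punishment. We conclude in Sec.~\ref{s:end}. The proofs are in the appendices.

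\section{The Model}\label{s:model}

A reactive player cooperates with probability $p$ after the opponent's cooperation and with probability $q$ after a defection. Put $r=p-q$. The resident population has cooperation level $C=q/(1-r)$. The payoffs $R,S,T,P$ are affine in the resource level $n\in(0,1)$, and subscripts $0$ and $1$ denote values at $n=0$ and $n=1$. Write
\begin{gather*}
\alpha=R-P,\qquad \beta=P-S,\qquad \gamma=T-R,\\
\delta=\beta-\gamma,\qquad \tau=\alpha+\beta+\gamma=T-S.
\end{gather*}
As in Ref.~\onlinecite{Mandal}, \emph{we always assume $\alpha_0,\alpha_1>0$}. The game is \emph{non-additive} if $\delta\not\equiv0$.

The equations of Ref.~\onlinecite{Mandal} are
\begin{equation}\label{e:model}
(\dot p,\dot q)=\frac{F\cdot(q,\,1-p)}{(1-r^2)(1-r)^2},\qquad
\dot n=\epsilon n(1-n)f,
\end{equation}
where $\epsilon>0$ and
\[
F=\delta q(1+r)+(\alpha+\gamma)r(1-r)-\beta(1-r).
\]
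The feedback $f$ is one of
\[
f_{\rm I}=(1+\theta)(p+q)-2,\qquad f_{\rm II}=\theta C-(1-C).
\]
Here $\theta>0$ compares enhancement with degradation, and we call $\theta=1$ \emph{balanced}. All our results hold for both feedbacks and every $\epsilon>0$.

\subsection{Invariant cylinders}

Equation~(\ref{e:model}) conserves
\[
\kappa=\sqrt{[(1-p)^2+q^2]/2}.
\]
We remove the singular corners $(1,0)$ and $(0,1)$ from the closed strategy square, so that $0<\kappa<1$. A level set of $\kappa$ in $(p,q,n)$-space is a piece of a cylinder, which we call a \emph{leaf}. On a leaf set
\[
x=2C-1,\qquad u=\sqrt{1+x^2},\qquad w=\frac{\kappa}{u-\kappa}.
\]
Then $|x|\le1$, $1-r=2\kappa/u$, $p+q-1=2\kappa x/u$ and $w=(1-r)/(1+r)$. Substitution gives $F=\frac12(1-r^2)G$ and $\dot x=u^4G/(8\kappa^2)$, where
\begin{equation}\label{e:G}
G=\alpha(n)+\delta(n)x-\tau(n)w(x).
\end{equation}
Divide the vector field by $u^4/(8\kappa^2)$, and let $z$ be a positive multiple of $\ln[n/(1-n)]$. The dynamics becomes
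\begin{equation}\label{e:planar}
\dot x=G,\qquad \dot z=h(x),
\end{equation}
where $h$ is any chosen positive multiple of $f/u^4$. For $\theta=1$ we take
\begin{equation}\label{e:h}
h=x/u^j,\qquad j=5\text{ for }f_{\rm I},\quad j=4\text{ for }f_{\rm II}.
\end{equation}
The balanced system has the symmetry
\begin{equation}\label{e:sym}
(x,t,\delta)\mapsto(-x,-t,-\delta).
\end{equation}

\subsection{The strategy boundary}

Solutions can reach an edge of the square in finite time. We continue them by \emph{projection}: a velocity component that points out of the square is set to zero. This agrees with the saturated points of Ref.~\onlinecite{Mandal}, and it is the continuous form of the clipping used in learning models~\cite{Wolfe}.

For a Lipschitz field on a closed convex polyhedron, the projected equation has unique forward solutions that depend continuously on the initial point~\cite{DN}. We call a trajectory \emph{clamped} while the projection changes its velocity.

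Put $\kappa_c=1/\sqrt2$. A leaf with $\kappa\le\kappa_c$ has edges $p=1$ and $q=0$, that is, $x=\pm1$. Clamping there freezes $(p,q)$, so the leaf remains invariant. A leaf with $\kappa>\kappa_c$ has edges $q=1$ and $p=0$. Clamping there increases $p$ or decreases $q$, respectively, so it strictly decreases $\kappa$. Hence $\kappa$ is nonincreasing and stays at least $\min\{\kappa(0),\kappa_c\}$. In particular, trajectories stay away from the singular corners.

A \emph{cycle} is a nonconstant periodic orbit. It is \emph{free} if it is never clamped, and \emph{clamped} otherwise. Every interior cycle is free. Unless stated otherwise, stability is meant within a leaf, and for free cycles it refers to Eq.~(\ref{e:planar}).

\section{Nonlinear Stability Analysis}\label{s:results}

\subsection{Interior fixed points}

Let $\theta=1$ and put
\[
\ell(n)=\alpha(n)-\frac{\kappa}{1-\kappa}\,\tau(n),
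\]
the value of $G$ at $x=0$. Call a leaf \emph{rotating} if $\ell(0)>0>\ell(1)$. Such a leaf has a single fixed point, at $x=0$ and the zero $n^*$ of $\ell$.

\begin{proposition}\label{p:fp}
Let $\theta=1$ and $\delta\not\equiv0$. Every cycle lies on a rotating leaf and surrounds its fixed point. The fixed point of a rotating leaf is repelling if $\delta(n^*)>0$, or if $\delta(n^*)=0<\delta_1$. Otherwise it is attracting.
\end{proposition}

In the excluded case $\delta\equiv0$, the symmetry~(\ref{e:sym}) makes this fixed point a centre.

\subsection{Uniqueness of the Hopf cycle}

When $\delta_0\delta_1<0$, let $\hat n=\delta_0/(\delta_0-\delta_1)$ be the zero of $\delta$.

\begin{theorem}\label{t:free}
Let $\theta=1$ and $\delta\not\equiv0$.
\begin{enumerate}
\item[(a)] A leaf carries at most one free cycle. If there is one, then $\delta_0\delta_1<0$ and the cycle is hyperbolic. It is attracting if $\delta_0>0$ and repelling if $\delta_0<0$. The fixed point inside it has the opposite stability.
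\item[(b)] Some leaf carries a free cycle if and only if
\begin{equation}\label{e:iff}
\delta_0\delta_1<0,\qquad \alpha_0\tau_1>\alpha_1\tau_0,\qquad \tau(\hat n)>0.
\end{equation}
\item[(c)] Assume~(\ref{e:iff}) and put
\[
\hat\kappa=\frac{\alpha(\hat n)}{\alpha(\hat n)+\tau(\hat n)}.
\]
There is no free cycle for $\kappa\le\hat\kappa$. There is one for every $\kappa>\hat\kappa$ close enough to $\hat\kappa$, and it shrinks to the fixed point as $\kappa\downarrow\hat\kappa$.
\end{enumerate}
\end{theorem}

For a non-additive game, conditions~(\ref{e:iff}) say that some interior fixed point has a purely imaginary pair of eigenvalues. The linear criterion of Ref.~\onlinecite{Mandal} is therefore both sufficient and necessary for free cycles of any size. The bifurcation is supercritical when $\delta_0>0$ and subcritical when $\delta_0<0$.

\subsection{Cycles that reach the boundary}

Write $G_0$ and $G_1$ for $G$ at $n=0$ and $n=1$. The condition
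\begin{equation}\label{e:P}
G_0>0\ \text{ for }x\le0,\qquad G_1<0\ \text{ for }x\ge0
\end{equation}
says that selection raises low cooperation in scarcity and lowers high cooperation in abundance. A leaf on which it holds is rotating.

\begin{theorem}\label{t:leaf}
Let $\theta=1$ and $\delta\not\equiv0$, and use the projected dynamics.
\begin{enumerate}
\item[(a)] A leaf carries at most two cycles, and this bound is attained. If there are two, the inner one is free and repelling, and the outer one is clamped and attracting.
\item[(b)] On a leaf with $\kappa\le\kappa_c$ that satisfies~(\ref{e:P}), every trajectory converges to the fixed point or to a cycle. If the fixed point is repelling, there is exactly one cycle, and it attracts every point of the leaf except the fixed point. If the fixed point is attracting and there is no free cycle, it attracts the whole leaf.
\end{enumerate}
\end{theorem}

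An interior cycle cannot attract an open set of $(p,q,n)$-space without help from the boundary, because $\kappa$ is conserved. Clamping does produce such attraction.

\begin{theorem}\label{t:cube}
Let $\theta=1$ and $\delta\not\equiv0$, and use the projected dynamics. Suppose that
\[
\beta_1\ge\gamma_1>0,\qquad \tau_0\le0,\qquad 0\le\delta_0<\alpha_0.
\]
Then there are no free cycles. The leaf $\kappa=\kappa_c$ carries exactly one cycle $\Gamma_c$, along which the strategy visits $(0,0)$ or $(1,1)$. Every nonstationary trajectory with $\kappa(0)\ge\kappa_c$ converges to $\Gamma_c$.
\end{theorem}

\subsection{Comparison between balanced and unbalanced feedback}

Mandal \emph{et al.} argue that their fixed-point picture is robust to changes in $\theta$. The number of cycles is not.

\begin{theorem}\label{t:theta}
For every $\theta\ne1$, every $\epsilon>0$ and either feedback, there are non-additive payoffs with $\alpha_0,\alpha_1>0$ for which one leaf carries at least two interior limit cycles.
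\end{theorem}

Thus the bound in Theorem~\ref{t:free}(a) holds for all admissible payoffs exactly when $\theta=1$.

\section{An Application: Reward and Punishment in the Donation Game}\label{s:dg}

\subsection{State dependent incentives}

In state $i\in\{0,1\}$, a donor pays $c$ to confer a benefit $b_i>c$. When a cooperator meets a defector, the former receives a reward $\rho_i^+\ge0$ and the latter pays a fine $\rho_i^-\ge0$~\cite{Mandal}. Then $\alpha_i=b_i-c$, $\beta_i=c-\rho_i^+$, $\gamma_i=c-\rho_i^-$, and
\[
\delta_i=\rho_i^--\rho_i^+,\qquad \tau_i=b_i+c-\rho_i^+-\rho_i^-.
\]
We take $\theta=1$.

\subsection{Results}

\begin{enumerate}
\item[(i)] An attracting free cycle exists if and only if
\[
\rho_0^->\rho_0^+,\qquad \rho_1^+>\rho_1^-,
\]
and the last two inequalities in~(\ref{e:iff}) hold. Reward alone, punishment alone, and incentives that ignore the resource state never produce one.

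\item[(ii)] The example in Fig.~6 of Ref.~\onlinecite{Mandal} has $b_0=2$, $b_1=2.2$, $c=1$, $\rho_0^-=1.6$ and $\rho_1^\pm=0.5$. Here $\delta_1=0$, so there is no free cycle for any $\rho_0^+\ne1.6$. At $\rho_0^+=1.6$ the fixed points of the rotating leaves are centres. The transition is therefore degenerate and emits no small limit cycle.

\item[(iii)] For that example with $1.4\le\rho_0^+<1.6$, Theorem~\ref{t:cube} applies. The two initial conditions simulated at $\rho_0^+=1.5$ are nonstationary and have $\kappa=0.81$ and $\kappa\approx0.83$. Under projection both converge to $\Gamma_c$, in agreement with the common attractor observed there. The cooperation level varies by at least $1/2$ along $\Gamma_c$, however close $\rho_0^+$ is to $1.6$.

\item[(iv)] A small change gives a true Hopf cycle. Keep $\rho_0^+=1.5$ and take $\rho_1^+=0.55$, $\rho_1^-=0.45$. Then~(\ref{e:iff}) holds with $\hat n=1/2$ and $\hat\kappa=22/43$, and the bifurcation is supercritical. For $\kappa\ge\hat\kappa$ we have $w>0.56$, which gives~(\ref{e:P}). Hence every leaf with $22/43<\kappa\le1/\sqrt2$ has exactly one cycle, which attracts all its nonstationary trajectories.
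\end{enumerate}

\section{Discussion and Conclusions}\label{s:end}

Under balanced feedback, a non-additive game has two sources of stable oscillation. A free cycle needs $\delta$ to change from positive to negative as the resource grows. A clamped cycle needs no sign change, because the boundary halts an outward spiral.

None of our criteria involves $\epsilon$. The proof of Theorem~\ref{t:free} uses only $dn/dz>0$, so that theorem survives if $n(1-n)$ is replaced by any smooth function that is positive on $(0,1)$.

We have not determined the full set of $\kappa>\hat\kappa$ for which a free cycle exists. An upper bound on the number of cycles for $\theta\ne1$ also remains open.

\appendix

\section{Half-orbits and the interior fixed point}\label{a:half}

\subsection{Comparing the two halves of an orbit}

Consider any smooth system $\dot x=G(x,z)$, $\dot z=h(x)$, where $h$ is odd and positive for $x>0$. Put
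\[
O(x,z)=G(x,z)-G(-x,z),\qquad x>0.
\]
A transversal crossing of $x=0$ is an extremum of $z$. The two adjacent arcs are graphs $x=\pm a_\pm(z)$, with $a_\pm>0$ and
\begin{equation}\label{e:arcs}
h(a_\pm)\,a_\pm'=G(\pm a_\pm,z).
\end{equation}

\begin{lemma}\label{l:mirror}
Let the crossing be a minimum $z_1$. If $O>0$ at all heights strictly between $z_1$ and $z$, and both arcs are defined at $z$, then $a_+(z)>a_-(z)$. The inequality is reversed on replacing the minimum by a maximum, and also on reversing the sign of $O$.

If $O>0$ throughout, successive maxima of $z$ strictly increase. If $O<0$ throughout, they strictly decrease.
\end{lemma}

\begin{proof}
Near the crossing, the arcs solve $dz/d\xi=h(\xi)/G(\pm\xi,z)$ in $\xi=|x|$, with the same initial value and positive denominators. By scalar comparison, the right arc lies strictly below the reflected left arc. So $a_+>a_-$ near $z_1$. Further on,
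\[
(a_+-a_-)'=\lambda(z)(a_+-a_-)+O(a_-,z)/h(a_-)
\]
with $\lambda$ continuous, and the difference stays positive. The reflections $(z,t)\mapsto(-z,-t)$ and $(x,t)\mapsto(-x,-t)$ give the other cases.

If $O>0$ throughout, the right arc therefore cannot end at a lower height than the left arc. Nor can they end at the same height, since comparison from that maximum would give $a_+<a_-$. The case $O<0$ is symmetric.
\end{proof}

\begin{lemma}\label{l:focus}
Consider an analytic system
\begin{equation}\label{e:local}
\dot y=e(z)\,[Q(y)-(1+\nu y)\mu(z)],\qquad \dot z=h(y),
\end{equation}
where $e>0$, $\mu(z^*)=0<\mu'(z^*)$, and
\[
Q=c_2y^2+c_3y^3+\cdots,\qquad h=h_1y+h_2y^2+\cdots
\]
with $c_2\ne0$ and $h_1>0$. Put
\[
\Psi=\frac{Q}{1+\nu y},\qquad Y=\int_0^y\frac{h\,dy}{1+\nu y}.
\]
Let $\iota(y)=-y+\cdots$ be the analytic involution with $Y\circ\iota=Y$. Small orbits spiral inwards if $\Psi-\Psi\circ\iota$ is negative for small $y>0$, and outwards if it is positive. Moreover,
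\begin{equation}\label{e:cubic}
\Psi-\Psi\circ\iota=\tfrac23c_2(\nu_0-\nu)y^3+\cdots,\quad
\nu_0=\frac{3c_3}{c_2}-\frac{2h_2}{h_1}.
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues are purely imaginary, so small orbits rotate. Put $\xi=\operatorname{sgn}(y)\sqrt{2Y}$ and divide the field by $h/\xi>0$. The system becomes $\dot\xi=e(\Psi-\mu)$, $\dot z=\xi$. Lemma~\ref{l:mirror} applies with $O=e(\Psi-\Psi\circ\iota)$. Finally, Taylor expansion gives
\[
\Psi-(2c_2/h_1)Y=\tfrac13c_2(\nu_0-\nu)y^3+\cdots,
\]
and $Y$ is invariant under $\iota$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:fp}}

Since $\kappa$ is monotone, a cycle lies on one leaf. At its lowest point $x=0$ and $\ell>0$, and at its highest point $x=0$ and $\ell<0$. As $\ell$ is affine, the leaf is rotating.

Arcs on one side of $x=0$ are graphs over $z$. By forward uniqueness they may merge, but cannot cross. Hence the return map $\Pi$ of the half-line $\{x=0,\ n>n^*\}$ is nondecreasing where it is defined. It is continuous by transversality. A cycle therefore meets this half-line once, consists of two arcs, and surrounds the fixed point. Distinct cycles are disjoint and nested.

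The Jacobian at the fixed point has positive determinant and trace $\delta(n^*)$. If the trace vanishes, then $\delta=\nu\ell$, where $\nu\ne0$ has the sign of $-\delta_1$. Since $\tau(n^*)>0$, the system has the local form~(\ref{e:local}) with
\[
y=x,\quad e=\tau,\quad \mu=-\ell/\tau,\quad Q=w(0)-w(x).
\]
Here $c_2>0$ and $\nu_0=0$. By Lemma~\ref{l:focus}, the point attracts if $\nu>0$ and repels if $\nu<0$. \qed

\begin{lemma}\label{l:PB}
Let $\theta=1$ and let $\Gamma$ be an attracting cycle. Then $\Gamma$ encloses a free cycle or a fixed point that is not attracting. No other cycle separates this object from $\Gamma$.
\end{lemma}

\begin{proof}
Take a point just inside $\Gamma$ that is attracted to $\Gamma$. Its backward orbit under~(\ref{e:planar}) stays inside $\Gamma$ and outside every inner cycle. By the Poincar\'e--Bendixson theorem, its backward limit set is a free cycle or contains the fixed point. That object cannot be attracting.
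\end{proof}

\section{Proof of Theorem~\ref{t:free}}\label{a:free}

\subsection{The chord inequality}

With $h$ as in~(\ref{e:h}), define
\[
K(x,\phi)=\frac{\phi\,[w(x)-xw'(x)]-1}{xh(x)},\qquad x\ne0.
\]
This function is even in $x$. It increases with $\phi$, because $w>0$ and $xw'<0$.

\begin{lemma}\label{l:chord}
Let $0<a_-<a_+\le1$ and $w_\pm=w(a_\pm)$. Put
\[
\bar\phi=\frac{a_++a_-}{a_-w_++a_+w_-}.
\]
Then $K(a_+,\bar\phi)<K(a_-,\bar\phi)$.
\end{lemma}

\begin{proof}
Put $d=(w_--w_+)/(a_++a_-)$. Then $w_\pm-1/\bar\phi=\mp a_\pm d$, so
\[
K(a_\pm,\bar\phi)=\bar\phi\,\frac{-w'(a_\pm)\mp d}{h(a_\pm)}.
\]
Let $U=u(a_+)$ and $V=u(a_-)$, so that $U>V$. We have
\[
-\frac{w'}{h}=\frac{\kappa u^{j-1}}{(u-\kappa)^2},\qquad
w_--w_+=\frac{\kappa(U-V)}{(U-\kappa)(V-\kappa)}.
\]
With $\lambda=(V-\kappa)/(U-\kappa)$, the claim becomes
\[
\lambda U^{j-1}-\frac{V^{j-1}}{\lambda}
<\frac{U-V}{a_++a_-}\left(\frac{U^j}{a_+}+\frac{V^j}{a_-}\right).
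\]
Since $\lambda<V/U$, the left side is less than $UV(U^{j-3}-V^{j-3})$. Since $a_\pm\le1$, we have $a_+\le U/\sqrt2$ and $a_-\le V/\sqrt2$. So the right side is at least
\[
2(U-V)\,\frac{U^{j-1}+V^{j-1}}{U+V}.
\]
For $j=5$ it remains to note that
\[
UV(U+V)^2\le(U^2+V^2)^2\le2(U^4+V^4).
\]
For $j=4$ use $UV(U+V)\le U^3+V^3$.
\end{proof}

\subsection{Shape of a free cycle}

Let a free cycle have arcs $x=\pm a_\pm(z)$ for $z_1<z<z_2$. Here $O=2\delta x$. By Lemma~\ref{l:mirror}, $\delta$ must change sign between $z_1$ and $z_2$, so $\delta_0\delta_1<0$. The symmetry~(\ref{e:sym}) exchanges attraction and repulsion and preserves $\hat n$ and $\hat\kappa$. We may therefore assume $\delta_0>0>\delta_1$.

Apply Lemma~\ref{l:mirror} upwards from $z_1$ and downwards from $z_2$, as far as the zero of $\delta$. This gives
\begin{equation}\label{e:order}
0<a_-(z)<a_+(z)\le1\qquad(z_1<z<z_2).
\end{equation}

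Put $m=\tau/\alpha$, a fractional linear function of $n$. The leaf is rotating and $\ell=\alpha[1-w(0)m]$, so $dm/dn>0$. Equivalently, $\alpha_0\tau_1>\alpha_1\tau_0$. In particular $\alpha$ and $\tau$ span the affine functions, and $\delta=A\alpha-B\tau$ for constants $A$ and $B$. Hence
\[
G=\alpha\,[1+Ax-mD(x)],\qquad D(x)=w(x)+Bx.
\]

We claim that $D>0$ along the cycle. At a maximum of $a_\pm$ we have $G=0$. Differentiating~(\ref{e:arcs}) there gives
\[
0\ge h(a_\pm)a_\pm''=-\alpha m_zD(\pm a_\pm),
\]
where $m_z=dm/dz>0$. If $D$ vanished at this value of $x$, so would $1+Ax$. The whole vertical line would then be an orbit, which is impossible. So $D>0$ at both extreme values of $x$. On one side of $0$ we have $D\ge w>0$, and on the other $D$ decreases with $|x|$. This proves the claim.

We can thus write
\[
G=\alpha D\,(\Phi-m),\qquad \Phi(x)=\frac{1+Ax}{D(x)}.
\]
Put $k=D\Phi'/h$ for $x\neq 0$. From $D\Phi'=A-B\Phi-\Phi w'$ and $x(A-B\Phi)=\Phi w-1$ we obtain
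\[
k(x)=K(x,\Phi(x)).
\]

Let $\Phi_\pm(z)$ and $k_\pm(z)$ be the values on the two arcs. The number $\bar\phi$ of Lemma~\ref{l:chord} satisfies
\[
\bar\phi=\frac{a_-D(a_+)\Phi_++a_+D(-a_-)\Phi_-}{a_-D(a_+)+a_+D(-a_-)},
\]
so it lies between $\Phi_+$ and $\Phi_-$. By~(\ref{e:order}) and Lemma~\ref{l:chord},
\begin{equation}\label{e:key}
\Phi_+\le\Phi_-\ \Longrightarrow\ k_+\le K(a_+,\bar\phi)<K(a_-,\bar\phi)\le k_-.
\end{equation}

\subsection{Sign of the divergence integral}

The divergence of~(\ref{e:planar}) is $\alpha D\Phi'+\frac{d}{dt}\ln D$. The multiplier of the cycle is therefore $e^I$, where
\begin{equation}\label{e:I}
I=\oint\alpha D\Phi'\,dt=\int_{z_1}^{z_2}\alpha\,(k_+-k_-)\,dz.
\end{equation}
The last integral converges absolutely, since $dz=h\,dt$. We show that $I<0$.

Put $v_\pm=\Phi_\pm-m$ and $E=v_+-v_-$. Then
\begin{equation}\label{e:v}
v_\pm'=\alpha k_\pm v_\pm-m_z.
\end{equation}
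At $z_1$ we have $v_+=v_->0$, and at $z_2$ we have $v_+=v_-<0$. By~(\ref{e:v}), each $v_\pm$ has negative derivative at every zero. So each has exactly one zero.

On either arc $\alpha v_\pm\,dz=(h/D)\,dx$, and both ends have $x=0$. Hence
\begin{equation}\label{e:mean}
\int_{z_1}^{z_2}\alpha E\,dz=0.
\end{equation}

Where $E\le0$, the integrand of~(\ref{e:I}) is negative by~(\ref{e:key}). Now let $J$ be a component of $\{E>0\}$. By~(\ref{e:mean}), $J\neq(z_1,z_2)$. At an interior zero of $E$, write $v=v_+=v_-$. There
\[
E'=\alpha(k_+-k_-)v,\qquad k_+<k_-.
\]
Thus $v\le0$ at an interior left end of $J$, and $v\ge0$ at an interior right end. Both cannot occur, as $v_+$ changes sign only once, from positive to negative. So every component has exactly one end in $\{z_1,z_2\}$.

At the other end, $v\ne0$. Otherwise $E'=0$ and $E''=\alpha m_z(k_--k_+)>0$ there. Two components would then meet at that point and extend to $z_1$ and $z_2$, contradicting~(\ref{e:mean}).

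It follows that $v_+v_->0$ on the closure of $J$. By~(\ref{e:v}),
\[
\alpha(k_+-k_-)=\left(\ln\frac{v_+}{v_-}\right)'-\frac{m_zE}{v_+v_-}.
\]
The logarithm vanishes at both ends of $J$, so the integral over $J$ is negative. Hence $I<0$, and every free cycle is hyperbolic and attracting.

\subsection{Uniqueness and existence}

If a leaf had two free cycles, Lemma~\ref{l:PB} applied to the outer one would give a free cycle that is not attracting. So the cycle is unique. The same lemma shows that the fixed point is not attracting. By Proposition~\ref{p:fp} it is repelling, with $\delta(n^*)>0$. This proves (a).

The last inequality gives $n^*<\hat n$, so
\[
m(\hat n)>m(n^*)=(1-\kappa)/\kappa>0.
\]
Hence $\tau(\hat n)>0$ and $\kappa>\hat\kappa$. This proves the necessity statements in (b) and (c).

Conversely, assume~(\ref{e:iff}), again with $\delta_0>0$. The leaf $\hat\kappa$ is rotating with $n^*=\hat n$. Its small orbits spiral strictly inwards, by the proof of Proposition~\ref{p:fp}. Fix one such turn, as small as we wish. For $\kappa$ slightly above $\hat\kappa$, this turn still goes inwards. But now $n^*<\hat n$, so the fixed point repels. Hence $\Pi$ has a fixed point in between. \qed

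\section{Dynamics with the boundary}\label{a:boundary}

\subsection{Persistence of the resource}

\begin{lemma}\label{l:bound}
Let $\theta=1$. Suppose that $\kappa$ stays in a compact subinterval of $(0,1)$ on whose leaves~(\ref{e:P}) holds. Then $n(t)$ stays in a compact subset of $(0,1)$.
\end{lemma}

\begin{proof}
By compactness, $G$ has a positive lower bound on $\{x\le0,\ n\le n_-\}$ for some $n_->0$. The velocity there points into the square, so $\dot x\ge c_*$ for some $c_*>0$. During any stay in $\{n\le n_-\}$, the trajectory therefore spends time at most $1/c_*$ in $\{x<0\}$. Only then does $n$ decrease, and $\ln[n/(1-n)]$ has bounded speed. So $\inf n>0$. The argument near $n=1$ is the same.
\end{proof}

\subsection{Proof of Theorem~\ref{t:leaf}}

A clamped cycle has $\kappa\le\kappa_c$, since otherwise $\kappa$ would decrease along it. It contains a segment of an edge on which the field points strictly outwards. Nearby orbits of the leaf hit this segment and merge with the cycle. Thus $\Pi$ is locally constant there, and the cycle is attracting.

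Of two nested cycles, the inner one cannot touch an edge, so it is free. By Theorem~\ref{t:free} there are at most two cycles. If there are two, the outer one is clamped. By Lemma~\ref{l:PB} the inner one is not attracting, so it is repelling.

Now assume the hypotheses of (b), and take a trajectory that does not converge to the fixed point. By Lemma~\ref{l:bound}, its $\omega$-limit set is compact. This set omits the fixed point, because that point is attracting or repelling.

Any bounded orbit that crosses $x=0$ only finitely often has $z$ eventually monotone, and so converges to the fixed point. Hence our trajectory, and every orbit in its limit set, crosses infinitely often. Its successive maxima are monotone iterates of $\Pi$. They converge to a point at which $\Pi$ is defined, and by continuity this point lies on a cycle. The trajectory converges to that cycle.

If the fixed point repels, a cycle therefore exists. There cannot be two: the inner one would be repelling, and by Theorem~\ref{t:free}(a) it would enclose an attracting fixed point. If the fixed point attracts and there is no free cycle, Lemma~\ref{l:PB} excludes clamped cycles too. This proves (b).

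To attain the bound in (a), take
\[
(\alpha_0,\delta_0,\tau_0)=(1,-0.1,0),\quad(\alpha_1,\delta_1,\tau_1)=(1,0.3,4).
\]
Then~(\ref{e:iff}) holds with $\hat n=1/4$ and $\hat\kappa=1/2$. For $\kappa$ slightly above $1/2$ there is a small repelling cycle. Also $w>1/2$, which gives~(\ref{e:P}). By (b), orbits outside the small cycle converge to a second cycle. \qed

\subsection{Proof of Theorem~\ref{t:cube}}

For $\kappa\ge\kappa_c$ we have $u\le2\kappa$, so $w\ge1$. Since $\tau_1>0\ge\tau_0$,
\begin{align*}
G_0&\ge\alpha_0-\delta_0>0,\\
G_1&\le-\beta_1(1-x)-\gamma_1(1+x)<0.
\end{align*}
Thus~(\ref{e:P}) holds on all these leaves, and Lemma~\ref{l:bound} applies.

Since $\delta>0$ on $(0,1)$, each of their fixed points repels within its leaf, and there are no free cycles. Theorem~\ref{t:leaf} gives the unique cycle $\Gamma_c$. It is clamped, and the edges of its leaf are the strategies $(0,0)$ and $(1,1)$.

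Every nonstationary trajectory with $\kappa\ge\kappa_c$ is clamped at arbitrarily late times. Otherwise it would eventually be a bounded orbit of~(\ref{e:planar}) that avoids a neighbourhood of the fixed point. The Poincar\'e--Bendixson theorem would then give a free cycle.

Fix such a trajectory and let $\kappa_\infty=\lim\kappa(t)\ge\kappa_c$. Its $\omega$-limit set is forward invariant and lies in the leaf $\kappa_\infty$. It contains an edge point, which is nonstationary because $x\ne0$. The orbit of this point is clamped at some time, yet it keeps $\kappa$ constant. Hence $\kappa_\infty=\kappa_c$. By Theorem~\ref{t:leaf}(b), the limit set contains $\Gamma_c$.

Let $n_c$ be the largest value of $n$ on $\Gamma_c$. Consider the map that takes a maximum $(\kappa,n)$ to the next maximum of $n$. It is continuous near $(\kappa_c,n_c)$. At $\kappa=\kappa_c$ it equals $n_c$ on a closed interval around $n_c$. So it tends to $n_c$ uniformly on that interval as $\kappa\to\kappa_c$.

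The trajectory has arbitrarily late maxima in this interval. After a sufficiently late one, all its maxima stay in the interval and converge to $n_c$. By continuous dependence, the trajectory converges to $\Gamma_c$. \qed

\section{Dependence on $\theta$: proof of Theorem~\ref{t:theta}}\label{a:theta}

\subsection{Choice of payoffs}

Since $\theta\ne1$, the line $f=0$ meets the open square in a segment on which $x\ne0$. A direct computation gives
\[
xw''/w'=[1-2x^2(1+w)]/u^2.
\]
This does not vanish on the whole segment. For $f_{\rm I}$, $|x|$ tends to $1$ at one end. For $f_{\rm II}$, $x$ is constant while $w$ varies. Choose a point of the segment with $w''\ne0$, fix its leaf, and call its coordinate $x^*$.

On this leaf we may take $h=N/u^j$, where
\[
N=x-\frac{x^*}{u(x^*)}\,u\ \ (j=5),\qquad N=x-x^*\ \ (j=4).
\]
In both cases $h(x^*)=0<h'(x^*)$. Put $y=x-x^*$ and
\[
Q=w(x^*)+w'(x^*)y-w(x).
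\]
Take $\tau\equiv1$, and define the affine functions $\alpha$ and $\delta$ by
\[
G=Q+c_1y-\eta\,(1+\nu y)(n-\tfrac12).
\]
Here $\nu$ is near the value $\nu_0$ of Lemma~\ref{l:focus}, and $\eta>0$ and $|c_1|$ are small. Then $\alpha$ is close to $w(x^*)-x^*w'(x^*)>0$, and $\delta$ is close to $w'(x^*)\ne0$. Every triple $(\alpha,\delta,\tau)$ comes from a payoff matrix, so these payoffs are admissible.

The point $y=0$, $n=1/2$ is fixed and has trace $c_1$. For $c_1=0$ the system has the form~(\ref{e:local}).

\subsection{Absence of a centre}

We show that $\Psi\circ\iota\not\equiv\Psi$ for every $\nu$. Parametrize $u^2=1+x^2$ over the Riemann sphere by
\[
x=\tfrac12(s-s^{-1}),\qquad u=\tfrac12(s+s^{-1}).
\]
Then $\Psi$ is rational in $s$, and so is the differential
\[
\Omega=dY=\frac{N\,ds}{s\,u^{j-1}(1+\nu y)}.
\]
It has poles of order $j-1\ge3$ at $s=\pm i$, and its other poles are at most simple. It vanishes at $s=0$ and $s=\infty$, to order $j-2$ if $\nu\ne0$ and to order $j-3$ if $\nu=0$. Its other zeros are real and simple. At $s=\pm i$ we have $dx=0$ and $dw\ne0$, so $\Psi$ is finite and $d\Psi\ne0$ there.

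Suppose that $\Psi\circ\iota=\Psi$. Then $\iota$ also preserves the rational function $d\Psi/\Omega$. By L\"uroth's theorem, every subfield of $\mathbb C(s)$ strictly containing $\mathbb C$ has a single generator. So $\mathbb C(\Psi,d\Psi/\Omega)=\mathbb C(\varphi)$ for a rational function $\varphi$. We have $\varphi\circ\iota=\varphi$, whence $\deg\varphi\ge2$. Also $\Omega$ is the pullback by $\varphi$ of a rational differential $\Omega_0$.

Since $d\Psi\ne0$ at $\pm i$, the map $\varphi$ is unramified there. Hence $\Omega_0$ has a pole of order $j-1$ at $\varphi(i)$. Every point of the fibre over $\varphi(i)$ is then a multiple pole of $\Omega$. So this fibre is $\{i,-i\}$ and $\deg\varphi=2$. Consequently $\iota$ extends to a M\"obius involution that exchanges $\pm i$ and preserves $\Omega$ and $\Psi$.

This involution preserves $\{0,\infty\}$. Indeed, for $\nu\ne0$ these are the only multiple zeros of $\Omega$. For $\nu=0$ they are the only zeros of $\Omega$ at which $\Psi$ has a pole.

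The involution also fixes $s^*=x^*+u(x^*)>0$. A M\"obius map other than the identity has at most two fixed points, so $\iota$ exchanges $0$ and $\infty$. Together with $\iota(i)=-i$, this gives $\iota(s)=1/s$. Then $s^*=1$ and $x^*=0$, a contradiction.

\subsection{Construction of two limit cycles}

Start from $c_1=0$ and $\nu=\nu_0$. The analytic function $\Psi-\Psi\circ\iota$ has a definite sign $\sigma$ for small $y>0$. By Lemma~\ref{l:focus}, the displacement of the return map has sign $\sigma$ at some small amplitude.

Change $\nu$ slightly, so that this sign persists while the cubic coefficient in~(\ref{e:cubic}) takes the sign $-\sigma$. The displacement then has sign $-\sigma$ at a smaller amplitude.

Finally, give $c_1$ the sign $\sigma$, with $|c_1|$ so small that both signs persist. The displacement now has sign $\sigma$ at a still smaller amplitude. It is analytic and changes sign twice, so it has two isolated zeros. These give two interior limit cycles. \qed

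\end{document}
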